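# Planar TSP with Noisy Predictions: From a Weak Heatmap to the Unique Optimal Tour in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A heatmap scores every pair of cities by how likely it is to be an edge of the optimal traveling salesperson tour. The known guarantees for turning heatmaps into tours are approximate, and they are informative only for fairly accurate heatmaps. We show that in the plane, a very weak heatmap with *random* errors can be decoded *exactly*.

Consider an instance given by $N$ points in the Euclidean plane, or by a set of cities in a planar graph with $N$ vertices, and assume that its optimal tour is unique. Suppose that we receive one bit for every pair of cities, and that each bit is correct independently with probability $\frac12+\varepsilon$. Our algorithm finds the optimal tour with high probability in time $N^{O(\varepsilon^{-2}\log^3N)}$, counting arithmetic on distances at unit cost. The same holds if we only see a random $\varepsilon$-fraction of the tour. Allowing $k$ entries to be arbitrary adds $O(\sqrt{k/\varepsilon})$ to the exponent.

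For planar graphs, uniqueness cannot be dropped unless NP has randomized quasi-polynomial algorithms. A smaller power of $1/\varepsilon$ or of $k$ in the exponent would solve the same instances in time $2^{N^{1/2-\Omega(1)}}$ without any heatmap.

## 1 Introduction

In the Traveling Salesperson Problem (TSP), we look for the shortest round trip through $n$ given cities. Many learning-based solvers first produce a *heatmap*, which is a score in $[0,1]$ for every pair of cities, and then search for a tour guided by these scores. Eliáš, Grandoni, Polak and Vercesi [EGPV26] gave a guarantee for the second step. They find a tour of expected weight at most $\mathrm{OPT}+2\eta$, where $\eta$ is the weighted L1 distance between the heatmap and an optimal tour. In general metrics, the factor 2 is optimal unless NP = RP [Li26].

Our main result concerns planar instances with a unique optimal tour, and heatmaps whose errors are random. In this setting, a heatmap that is right 51% of the time suffices to find the optimal tour in quasi-polynomial time. The result bears on the two lines of research that motivate [EGPV26].

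**Algorithms with predictions.** A standard model of weak advice makes every predicted bit correct independently with probability $\frac12+\varepsilon$. Bampis et al. [BEFPX25] solve TSP exactly in this model when the bits say which of two cities is visited first. Such advice is very redundant, since about $n$ bits concern the position of each city. An edge heatmap has no such redundancy. Two tours that differ by a 2-opt move are told apart by four noisy bits, so the heatmap alone cannot identify the optimum. It has to be combined with the weights.

**Neural combinatorial optimization.** A basic question in this area is whether a heatmap can take a solver beyond what classical algorithms achieve without it [Xia+24]. The usual benchmarks lie in the Euclidean plane. There, any fixed accuracy is reachable in polynomial time without predictions [Aro98, Mit99], and the hard task is to find the optimum itself. We show that a weak heatmap can change the complexity of this task. The algorithm tolerates any constant rate of random errors below one half, together with a limited number of systematic errors.

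### 1.1 Our results

**Planar TSP.** We are given a connected planar graph $G$ with $N$ vertices and positive edge lengths, and a set $V$ of $n\ge4$ of its vertices, called *cities*. Let $E=\binom V2$, and let $w(uv)$ be the distance between $u$ and $v$ in $G$. A *tour* is a Hamiltonian cycle of the complete graph $(V,E)$, viewed as a set of edges. We seek a tour of minimum weight.

**Noisy heatmaps.** Fix a tour $X^*$. Put $x_e=1$ for $e\in X^*$ and $x_e=-1$ for all other $e\in E$. A heatmap is a random vector $p\in[0,1]^E$, and the algorithm sees a single draw of it.

Let $\theta\in[0,1]$ be a threshold and let $\varepsilon\in(0,1]$. We say that $p$ has *margin $\varepsilon$ with $k$ exceptions* with respect to $X^*$ if there is a fixed set $E_0$ of at most $k$ edges such that, almost surely,

$$
\mathbb E\big[\,x_e(p_e-\theta)\ \big|\ (p_{e'})_{e'\ne e}\,\big]\ \ge\ \varepsilon\qquad\text{for every } e\in E\setminus E_0. \tag{1}
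$$

For independent entries, (1) says that tour edges have mean score at least $\theta+\varepsilon$ and other edges have mean score at most $\theta-\varepsilon$. The algorithm knows $\theta$, $\varepsilon$ and $k$. It knows neither $E_0$ nor the distribution of $p$. Two examples with $k=0$ are the following.

- The *$\varepsilon$-accurate heatmap* consists of independent bits, each of which correctly indicates whether $e\in X^*$ with probability $\frac12+\varepsilon$. Here $\theta=\frac12$.
- Each edge of $X^*$ gets score 1 independently with probability $2\varepsilon$, and all remaining scores are 0. Here $\theta=\varepsilon$.

In the first example, the expected L1 error is $(\frac12-\varepsilon)\,w(E)$. This is $\Omega(n)\cdot\mathrm{OPT}$ for any fixed $\varepsilon<\frac12$.

**Theorem 1.1.** *Consider an instance of planar TSP with a unique optimal tour $X^*$. There is a randomized algorithm which, given a heatmap of margin $\varepsilon$ with $k$ exceptions with respect to $X^*$, outputs $X^*$ with probability at least $1-1/N$ and runs in time*

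$$
N^{O\left(\varepsilon^{-2}\log^3N+\sqrt{k/\varepsilon}\right)}.
$$

The probability is over the heatmap and the coins of the algorithm. Apart from uniqueness, the instance is worst-case, and no gap between the best and the second best tour is required. The running time is quasi-polynomial whenever $1/\varepsilon$ and $k$ are polylogarithmic. Without a heatmap, instances with a unique optimum remain NP-hard under randomized reductions (Remark 7.1).

**Euclidean TSP.** Here the cities are points in $\mathbb R^2$. As is usual for exact algorithms, we count arithmetic on real numbers at unit cost.

**Theorem 1.2.** *Theorem 1.1 holds with $N=n$ for every set of $n$ points in the Euclidean plane with a unique optimal tour.*

The optimal tour is unique for almost every point set, so Theorem 1.2 covers uniformly random instances. Without predictions, Euclidean TSP can be solved in time $2^{O(\sqrt n)}$ [BBKK23].

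**Lower bounds.** The uniqueness assumption in Theorem 1.1 is needed.

**Theorem 1.3.** *Fix $0<\varepsilon<\frac12$. Suppose that a quasi-polynomial algorithm finds an optimal tour with probability at least $2/3$ whenever it gets an instance of planar TSP and the $\varepsilon$-accurate heatmap of any one of its optimal tours. Then every problem in NP has a randomized quasi-polynomial algorithm.*

Lowering either of the powers $\varepsilon^{-2}$ and $\sqrt k$ would beat the square-root exponent without predictions.

**Theorem 1.4.** *Consider planar or Euclidean instances with a unique optimal tour.*

1. *Let $0<a<2$. Suppose that an algorithm solves these instances with probability at least $2/3$ from $\varepsilon$-accurate heatmaps, in time $\exp(\varepsilon^{-a}\operatorname{polylog}N)$ for all $\varepsilon\le\frac14$. Then they can be solved without a heatmap in randomized time $\exp(n^{a/(a+2)}\operatorname{polylog}N)$.*
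2. *Let $0<a<\frac12$. Suppose that Theorem 1.1 or 1.2 holds for $\varepsilon=\frac12$ with $k^a$ in place of $\sqrt k$. Then the corresponding instances can be solved without a heatmap in randomized time $\exp(n^a\operatorname{polylog}N)$.*

**Idea of the proof.** We maintain a guess for the two tour neighbors of every city. By planarity, the cities can be divided into regions with about $r$ wrong guesses each. Given the current guess, a region and the way the tour enters it can be described by $O(\sqrt r\log N)$ bits, however many cities the region contains.

Since the optimum is unique, this description determines the tour inside the region, and we can compute it. So there are only $N^{O(\sqrt r)}$ candidate corrections, while the heatmap offers about $r$ noisy bits to test each of them. For polylogarithmic $r$, this is enough to halve the number of wrong guesses. We repeat the step $\log n$ times.

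## 2 Related work

**Decoding heatmaps.** The algorithms of [EGPV26] run in polynomial time, work in every metric, and allow adversarial errors. Li [Li26] strengthens their guarantee to a squared loss and extends it to asymmetric weights. These results give approximate tours. Ours gives the exact optimum, at the price of planarity, uniqueness, mostly random errors, and quasi-polynomial time.

**Weak predictions.** Independent noisy advice improves approximation ratios for Max-Cut [CDGLP24] and for independent set [BDSW24]. Belova, Dementiev and Sagunov [BDS26] use predictions to speed up exact exponential-time algorithms. The result of [BEFPX25] on order predictions builds on noisy sorting [BM08]. Bagaria et al. [BDTWX20] recover a hidden Hamiltonian cycle from noisy edge observations alone, which requires a signal per edge that grows with $n$. We are not aware of an earlier quasi-polynomial exact algorithm for planar or Euclidean TSP from edge predictions with constant noise.

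**Exact algorithms for TSP.** Planar TSP can be solved in time $2^{O(\sqrt n\log n)}N^{O(1)}$ [MPP18]. A recent preprint gives randomized time $2^{o(n)}$ for general instances with integer weights [Sub26].

**Techniques.** Several of our ingredients come from elsewhere.

- Dividing the difference between a current and an optimal solution into small regions is the standard analysis of planar local search [CH12, MR10].
- Guessing a separator of an unknown solution from a few of its objects follows Adamaszek and Wiese [AW13] and Marx and Pilipczuk [MP22]. The latter also use Voronoi cells in planar graphs.
- Adding noise so that one sample survives adaptive reuse is an idea from adaptive data analysis [DFHPRR15].

## 3 Notation and preliminaries

In Sections 3–5, $X^*$ is the unique optimal tour. Let $g^*(v)$ be the set of the two neighbors of the city $v$ on $X^*$.

A *label* of $v$ is a set of two other cities. A *guess* $g$ assigns a label to every city, and the labels need not be consistent with each other. A city $v$ is *wrong* if $g(v)\ne g^*(v)$. A *patch* $f$ assigns labels to a set $\operatorname{dom}f$ of cities. It is *correct* if it agrees with $g^*$ on this set.

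We use two classical facts about a planar graph with $q$ vertices.

**Proposition 3.1** (Lipton and Tarjan [LT79]). *Its vertices can be partitioned into $A_1,A_2,S$ so that no edge joins $A_1$ to $A_2$, both $|A_1|$ and $|A_2|$ are at most $2q/3$, and $|S|\le\sqrt{8q}$.*

**Proposition 3.2** (Frederickson [Fre87]). *For every $r\ge2$, its edges can be divided into $O(\lceil q/r\rceil)$ regions. Each region has at most $r$ vertices, of which $O(\sqrt r)$ also belong to other regions.*

## 4 Algorithm for planar TSP

All our use of planarity and of the weights is contained in the following deterministic lemma. We prove it in Section 5.

**Lemma 4.1.** *There are an absolute constant $C\in\mathbb N$ and a procedure which, given a guess $g$ and an integer $r$ with $2\le r\le2n$, runs in time $N^{O(\sqrt r)}$ and returns a list $\mathcal L$ of at most $N^{C\sqrt r}$ patches. Each patch is defined on at most $r$ cities, and the following hold.*

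1. *Suppose that at most $s$ cities are wrong, where $s\ge r/2$. Then $\mathcal L$ contains a family of at most $Cs/r$ correct patches whose domains partition the set of wrong cities.*
2. *If at most $r/2$ cities are wrong, the procedure also returns $X^*$.*

### 4.1 Algorithm 1

For $a\in\mathbb R^E$, define the gain of a patch $f$ over the current guess $g$ by

$$
\operatorname{gain}_a(f)=\sum_{v\in\operatorname{dom}f}\Big(\sum_{u\in f(v)}a_{uv}-\sum_{u\in g(v)}a_{uv}\Big).
$$

In each round we choose a fractional packing of few patches with the largest gain:

$$
\max\ \sum_{f\in\mathcal L}\lambda_f\operatorname{gain}_a(f)
\quad\text{s.t.}\quad
\sum_{f:\,v\in\operatorname{dom}f}\lambda_f\le1\ \ (v\in V),\qquad
\sum_{f\in\mathcal L}\lambda_f\le\frac{Cs}{r},\qquad \lambda\ge0. \tag{2}
$$

A feasible $\lambda$ defines a random label $\ell_v$ for every city $v$. Each patch $f$ defined on $v$ contributes probability $\lambda_f$ to the label $f(v)$, and the remaining probability goes to $g(v)$.

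Let $T=\lceil\log_2n\rceil$. For a sufficiently large absolute constant $C'$, let

$$
r=\min\Big\{2n,\ \big\lceil C'\big(\varepsilon^{-4}\log^6N+k/\varepsilon\big)\big\rceil\Big\}.
$$

> **Algorithm 1: exact decoding of a noisy heatmap**
>
> 1. For each $e\in E$ independently, choose $t_e\in\{1,\dots,2T\}$ uniformly at random. Then draw independent signs $z^1_e,\dots,z^T_e\in\{-1,1\}$, where $z^t_e$ has mean $p_e-\theta$ if $t=t_e$ and mean $0$ otherwise.
> 2. Let $g$ be an arbitrary guess. Set $s:=n$ and $t:=1$.
> 3. While $s>r/2$:
>    - compute the list $\mathcal L$ for $g$ by Lemma 4.1;
>    - find an optimal solution $\lambda$ of (2) with $a=z^t$;
>    - replace each $g(v)$ by a most likely value of $\ell_v$;
>    - set $s:=s/2$ and $t:=t+1$.
> 4. Run the procedure of Lemma 4.1 on $g$ and output its tour. If it finds none, output any tour.

**Remark 4.2.** The purpose of Step 1 is to limit what each round learns. If we used $a_e=p_e-\theta$ throughout, the errors surviving the first round could sit exactly where the heatmap is misleading. The next lemma shows that the masked signs keep a bias toward the truth in every round.

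### 4.2 Analysis and proof of Theorem 1.1

Put $\gamma_e=\varepsilon/(3T)$ for $e\notin E_0$ and $\gamma_e=-1/T$ for $e\in E_0$.

**Lemma 4.3.** *Fix $t\le T$ and condition on any values of $z^1,\dots,z^{t-1}$. Then $z^t$ can be coupled with a vector $z'$ of independent signs such that, for every $e\in E$,*

$$
x_ez^t_e\ \ge\ x_ez'_e\qquad\text{and}\qquad\mathbb E[x_ez'_e]=\gamma_e .
$$

*Proof.* Fix $e$. First condition only on the scores and on all the signs of the other edges, and let $\mu$ be the conditional mean of $p_e-\theta$. The signs of another edge depend only on its own score and on fresh coins. So (1) gives $x_e\mu\ge\varepsilon$ if $e\notin E_0$. In all cases $|\mu|\le1$.

By Step 1, the conditional probability that $(z^1_e,\dots,z^t_e)=(\zeta_1,\dots,\zeta_t)$ equals

$$
2^{-t}\Big(1+\frac{\mu}{2T}\sum_{j\le t}\zeta_j\Big).
$$

If we also condition on $z^1_e,\dots,z^{t-1}_e$, the mean of $z^t_e$ is therefore $\mu/(2T+\mu\sum_{j<t}z^j_e)$. The denominator lies in $[T,3T]$. Hence the conditional mean of $x_ez^t_e$ is at least $\gamma_e$.

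Now reveal the entries of $z^t$ one at a time. Let $q_e$ be the probability that $x_ez^t_e=1$, given the earlier rounds and the entries revealed before $e$. Averaging the bound above gives $q_e\ge(1+\gamma_e)/2$.

Set $z'_e=x_e$ if $z^t_e=x_e$ and a fresh coin with success probability $(1+\gamma_e)/(2q_e)$ succeeds. Otherwise set $z'_e=-x_e$. Whatever happened before, $x_ez'_e=1$ with probability exactly $(1+\gamma_e)/2$. So the signs $z'_e$ are independent and have the required means. ∎

**Lemma 4.4.** *Suppose that at most $s$ cities are wrong at the start of an iteration of Step 3. Conditioned on the earlier rounds, with probability at least $1-2N^{-3}$, at most $s/2$ cities are wrong at its end.*

*Proof.* The earlier rounds determine $g$ and $\mathcal L$. Since the loop is entered, $r<2n$, and so $r\ge C'(\varepsilon^{-4}\log^6N+k/\varepsilon)$. Take $z'$ from Lemma 4.3 and let $\xi=z'-\mathbb Ez'$.

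*The noise of every patch is small.* For a fixed patch $f$, we can write $\operatorname{gain}_\xi(f)=\sum_ec_e\xi_e$ with $|c_e|\le2$ and $\sum_e|c_e|\le4r$. Thus $\sum_ec_e^2\le8r$, and Hoeffding's inequality gives

$$
\Pr\big[\,|\operatorname{gain}_\xi(f)|>\sigma\,\big]\le2\exp\big(-\sigma^2/(16r)\big).
$$

Choose $\sigma=4r^{3/4}\sqrt{(C+3)\ln N}$. By a union bound, with probability at least $1-2N^{-3}$,

$$
|\operatorname{gain}_\xi(f)|\le\sigma\qquad\text{for all } f\in\mathcal L. \tag{3}
$$

Assume (3) from now on.

*Comparison with the correct patches.* Let $\lambda$ be the solution found by the algorithm, and let $\ell_v$ be its random labels. For $e=uv$, define

$$
h_e=\Pr[u\in\ell_v]+\Pr[v\in\ell_u],\qquad
d_e=\begin{cases}2-h_e&\text{if } e\in X^*,\\ h_e&\text{otherwise.}\end{cases}
$$

Then $0\le d_e\le2$, and

$$
D:=\sum_ed_e=\sum_v\mathbb E\,|\ell_v\,\Delta\,g^*(v)|.
$$

If the new label of $v$ is wrong, then $\ell_v\ne g^*(v)$ with probability at least $\frac12$. In that case $v$ contributes at least 1 to $D$. So it suffices to show that $D\le s/2$.

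Let $\lambda^*$ be the indicator vector of the correct patches from Lemma 4.1(1). It is feasible for (2), and its random labels equal $g^*$ with probability one. The objective of (2) at $\lambda$ is $\sum_ea_eh_e$ minus a term that does not depend on $\lambda$. Hence, for every $a\in\mathbb R^E$,

$$
\sum_f(\lambda^*_f-\lambda_f)\operatorname{gain}_a(f)=\sum_ea_ex_ed_e. \tag{4}
$$

For $a=z^t$, the left-hand side is at most 0 because $\lambda$ is optimal. For $a=\xi$, it is at least $-2\sigma Cs/r$ by (3). Using Lemma 4.3 and $d_e\ge0$, we obtain

$$
0\ \ge\ \sum_ez^t_ex_ed_e\ \ge\ \sum_ez'_ex_ed_e\ \ge\ \sum_e\gamma_ed_e-\frac{2\sigma Cs}{r}\ \ge\ \frac{\varepsilon D}{3T}-\frac{8k}{3T}-\frac{2\sigma Cs}{r}.
$$

In the last step, each exceptional edge costs at most $2\big(\frac{\varepsilon}{3T}+\frac1T\big)\le\frac{8}{3T}$. Rearranging gives

$$
D\ \le\ \frac{8k}{\varepsilon}+\frac{24\,CT\sqrt{(C+3)\ln N}}{\varepsilon\,r^{1/4}}\cdot s .
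$$

For large enough $C'$, the first term is at most $r/8\le s/4$, and the second is at most $s/4$. ∎

*Proof of Theorem 1.1.* The loop has at most $T$ iterations. By Lemma 4.4, all of them succeed with probability at least $1-2TN^{-3}\ge1-1/N$. In that case the final guess has at most $r/2$ wrong cities, and Step 4 outputs $X^*$ by Lemma 4.1(2).

Each list is computed in time $N^{O(\sqrt r)}$. Each linear program has encoding length $N^{O(\sqrt r)}$ and is solved in time polynomial in this length. Finally, $\sqrt r=O(\varepsilon^{-2}\log^3N+\sqrt{k/\varepsilon})$. ∎

## 5 Listing the patches: proof of Lemma 4.1

Fix a guess $g$ with at most $s$ wrong cities, where $s\ge r/2\ge1$. For part 2 of the lemma we take $s=r/2$.

Sections 5.1 and 5.2 build a decomposition of $X^*$ that is used only in the analysis. Section 5.3 shows that its parts belong to a small family computable from $g$. Section 5.4 runs a dynamic program over this family.

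### 5.1 A planar graph on the pieces of the tour

Orient $X^*$, and write $v^-$ and $v^+$ for the predecessor and the successor of $v$. For every ordered pair of cities, fix one shortest path in $G$. Let $\pi_v$ be the fixed path from $v$ to $v^+$.

**Observation 5.1.** *Let $ab$ and $cd$ be edges of $X^*$ without a common city. Then no vertex of $G$ lies both on a shortest $a$–$b$ path and on a shortest $c$–$d$ path.*

*Proof.* Assume that $b=a^+$ and $d=c^+$. If there were such a vertex, routing through it would give $w(ac)+w(bd)\le w(ab)+w(cd)$. Replacing $ab,cd$ by $ac,bd$ would then produce a second optimal tour. ∎

Consecutive paths may overlap, so we trim them. Let $m_v$ be the first vertex of $\pi_v$ that lies on $\pi_{v^+}$. The *territory* $\tau_v$ is the part of $\pi_v$ strictly before $m_v$. It is determined by $v$, $v^+$ and $v^{++}$.

**Lemma 5.2.** *The territories are pairwise disjoint. Moreover, $v\in\tau_v$ and $m_v\in\tau_{v^+}$ for every city $v$.*

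*Proof.* Territories of consecutive cities are disjoint by definition. All other pairs are disjoint by Observation 5.1.

Since $n\ge4$, the edges $v^-v$ and $v^+v^{++}$ have no common city. Hence $v\notin\pi_{v^+}$, which gives $v\in\tau_v$.

Suppose that $m_v\notin\tau_{v^+}$. Then $m_{v^+}$ lies on $\pi_{v^+}$ between $v^+$ and $m_v$, possibly at $m_v$ itself. Since $m_v$ lies on a shortest $v$–$v^+$ path, so does $m_{v^+}$. But $m_{v^+}$ also lies on $\pi_{v^{++}}$, which contradicts Observation 5.1. ∎

**Pieces.** Let $Z$ be the set of wrong cities, or a single arbitrary city if none is wrong. The *pieces* are the single cities of $Z$ and the maximal paths of $X^*-Z$. There are at least 2 and at most $2s$ pieces, and exactly two tour edges leave each of them.

Call a path $v_1,\dots,v_j$ in $(V,E)$ a *strand* if $g(v_i)=\{v_{i-1},v_{i+1}\}$ for all $1<i<j$. A strand is determined by its length and its first two cities. So there are at most $n^3$ strands, and they can be listed from $g$. Every piece is a strand.

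The *tree* of a piece consists of the territories of its cities. For each city $v$ of the piece except the last, it also contains the edge of $\pi_v$ that joins $\tau_v$ to $m_v$. By Lemma 5.2, these are vertex-disjoint trees in $G$. Each of them is determined by its oriented piece and the next two cities on the tour.

**Cells.** We may assume that $G$ is simple. Embed it in the plane and add edges to obtain a triangulation $G'$. Give the edges of $G'$ the auxiliary lengths $2^1,2^2,2^3,\dots$, so that different edge sets have different total lengths. We call the unique shortest paths under these lengths *routes*.

Join every vertex of $G'$ by a route to the nearest vertex of the union of the trees. Every suffix of a chosen route is again a chosen route. So the trees and the chosen routes form a spanning forest $\Phi$ of $G'$ with one component for each piece. We call this component the *cell* of the piece. The cities in a cell are exactly the cities of its piece.

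Contracting the cells of $G'$, and removing loops and parallel edges, gives a connected planar graph $\Gamma$ whose vertices are the pieces. By Lemma 5.2, two pieces joined by a tour edge are adjacent in $\Gamma$.

### 5.2 Grouping the pieces

For a set $B$ of pieces, let $W(B)$ be the set of their cities. A set $S$ of pieces *guards* $B$ if every edge of $\Gamma$ with exactly one end in $B$ has an end in $S$. In that case, at most $2|S|$ edges of $X^*$ leave $W(B)$.

**Lemma 5.3.** *There is an integer $b=O(\sqrt r)$, depending only on $r$, for which the following hold.*

1. *The pieces can be partitioned into $O(s/r)$ groups of at most $r$ pieces each. If $s=r/2$, one group suffices.*
2. *Each group can be split recursively into two nonempty parts, down to single pieces, so that every set that occurs is guarded by at most $b$ pieces.*

*Proof.* If there are at most $r$ pieces, we use one group, which is guarded by the empty set.

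Otherwise, apply Proposition 3.2 to $\Gamma$ and assign each piece to one region that contains it. The pieces assigned to a region form a group. The $O(\sqrt r)$ shared vertices of the region guard this group. Indeed, if an edge leaves the group at an unshared vertex, then the edge belongs to the region. Its other end was assigned elsewhere, so that end is shared.

Now let $B$ be guarded by $S$, with $|B|\ge2$. Apply Proposition 3.1 to $\Gamma[B]$ and let $S'$ be the separator. Add the vertices of $S'$ one by one to the currently smaller side. This splits $B$ into two parts of size at most $2|B|/3$, since $\lceil|B|/2\rceil\le2|B|/3$. Both parts are guarded by $S\cup S'$.

Along any branch of the recursion, the guard grows by at most $\sum_{i\ge0}\sqrt{8r(2/3)^i}=O(\sqrt r)$. ∎

### 5.3 Guarded sets have short descriptions

The cells depend on the whole unknown tour, so we cannot afford to guess them. We will guess an even subgraph that separates the same cities and consists of few known paths. Here a set of edges is *even* if all its degrees are even.

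**Lemma 5.4.** *Given $g$ and $b\ge1$, we can compute in time $N^{O(b)}$ a family $\mathcal W$ of subsets of $V$ that contains $W(B)$ for every set $B$ guarded by at most $b$ pieces.*

*Proof.* Let $S$ guard $B$. We may assume that $1\le|S|\le b$. Let $K$ be the set of vertices in the cells of $S$, and let $U$ be the set of vertices in the cells of $B\setminus S$. Since $S$ guards $B$, every neighbor of $U$ in $G'$ lies in $U\cup K$. Let $V'=V\setminus W(S)$ be the set of cities outside $K$.

*Sides of an even subgraph.* Let $F$ be an even subgraph of $G'[K]$. There is a unique coloring of the faces of $G'$ by 0 and 1 in which the outer face has color 0 and the color changes exactly across the edges of $F$. All faces around a vertex outside $K$ have the same color, and we give this color to the vertex. Let $\operatorname{side}(F)\in\mathbb F_2^{V'}$ record the colors of the cities in $V'$. The map $F\mapsto\operatorname{side}(F)$ is linear over $\mathbb F_2$.

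Suppose that $v$ and $v^+$ both lie in $V'$. By Lemma 5.2, their territories connect them by a path that avoids $K$. Adjacent vertices outside $K$ share a face, so $v$ and $v^+$ have the same color. The set $V'$ consists of at most $b$ intervals of the tour. Therefore the image of $\operatorname{side}$ has dimension at most $b$.

*An even subgraph that cuts out $U$.* Let $F_0$ be the set of edges that separate a face with a vertex in $U$ from a face without one. It is the boundary of a set of faces, so it is even.

All faces are triangles. Hence both ends of an edge of $F_0$ are neighbors of $U$ that lie outside $U$, and so they lie in $K$. A city of $V'\setminus U$ has no neighbor in $U$, so none of its faces has a vertex in $U$. It follows that $\operatorname{side}(F_0)$ is the indicator of $V'\cap U$ or of its complement in $V'$.

*Simplifying the subgraph.* The forest $\Phi[K]$ has at most $b$ components. Extend it to a maximal forest of $G'[K]$ by adding fewer than $b$ edges. The fundamental cycles of this forest span all even subgraphs of $G'[K]$. So the images of at most $b$ of these cycles span the image of $\operatorname{side}$.

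Consequently, some sum $F$ of at most $b$ fundamental cycles satisfies $\operatorname{side}(F)=\operatorname{side}(F_0)$. The set $J=F\setminus\Phi$ has at most $2b$ edges.

*The description.* We record the following data:

- each piece of $S$ as an oriented strand, the next two cities on the tour, and whether the piece belongs to $B$;
- the edges of $J$, and for each of their ends, the tree vertex to which it is joined by its chosen route;
- the color of the cities in $V'\cap U$.

There are $N^{O(b)}$ possible records. From the record we can rebuild the trees of the pieces in $S$ and the routes from the ends of $J$. Together they form a subforest $\Phi'$ of $\Phi$, which contains the $\Phi$-path between any two ends of $J$ that lie in the same cell.

The set $F\cap\Phi$ has the same odd-degree vertices as $J$. A forest contains at most one edge set with prescribed odd-degree vertices, and this set lies in the union of the paths between them. So $F\cap\Phi$ is the unique such set in $\Phi'$, and we can compute it. We thus obtain $F$, then $V'\cap U$, and finally

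$$
W(B)=(V'\cap U)\cup W(B\cap S).
$$

This reconstruction takes polynomial time and uses only the instance, the guess and the record. To get $\mathcal W$, we apply it to all possible records and skip those for which a step fails. ∎

### 5.4 The dynamic program

A *partial solution* is either a tour or a union of at most $b$ vertex-disjoint paths in $(V,E)$, where a single city counts as a path. Its *type* consists of its set of cities and the set of endpoint pairs of its paths. For a tour, the latter set is empty.

**Observation 5.5.** *If the induced subgraph $X^*[W]$ is a partial solution, then it is strictly lighter than every other partial solution of its type.*

*Proof.* Replacing $X^*[W]$ in $X^*$ by a different partial solution of the same type gives a different tour. That tour is strictly heavier than $X^*$. ∎

*Proof of Lemma 4.1.* Take $b$ from Lemma 5.3 and $\mathcal W$ from Lemma 5.4. We keep a table that stores, for each type, the lightest partial solution offered so far. We begin by offering all strands.

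We then make $r$ passes. In each pass, we consider every two stored partial solutions on disjoint sets $W_1,W_2$ with $W_1\cup W_2\in\mathcal W$, and every set of at most $2b$ edges between $W_1$ and $W_2$. If the two solutions and these edges together form a partial solution, we offer it. Only $N^{O(b)}$ types occur, so the passes take time $N^{O(b)}$.

We claim that $X^*[W(B)]$ ends up in the table for every set $B$ in the recursion of Lemma 5.3. It is a partial solution, because at most $2b$ tour edges leave $W(B)$. By Observation 5.5, once it is offered, it is stored and never replaced.

We show by induction that it is offered within $i$ passes if $B$ has height $i$ in the recursion. A single piece is offered at the start, as a strand. Now let $B$ split into $B_1$ and $B_2$. We have $W(B)\in\mathcal W$, and at most $2b$ tour edges join $W(B_1)$ to $W(B_2)$. So $X^*[W(B)]$ is offered in the pass after both parts have been stored. All heights are less than $r$, which proves the claim.

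If at most $r/2$ cities are wrong, there is a single group. The table then contains $X^*$ as its only tour, and we return it. This proves part 2.

To build $\mathcal L$, take each stored partial solution $Q$, say on the set $W$. Take each set of at most $2b$ edges leaving $W$ that completes all degrees in $W$ to two. Label every city of $W$ by its two neighbors, and keep only the cities whose label differs from $g$. If at most $r$ cities remain, add this patch to $\mathcal L$. The list has size $N^{O(b)}=N^{O(\sqrt r)}$.

For a group $B$, one of these choices is $Q=X^*[W(B)]$ together with the tour edges that leave $W(B)$. It yields the restriction of $g^*$ to the wrong cities in $W(B)$. There are at most $r$ such cities, because each of them is a piece of $B$. The $O(s/r)$ groups therefore provide the patches required in part 1. ∎

## 6 Euclidean TSP

*Proof of Theorem 1.2.* Draw the segment between every two cities. Let the vertices of $G$ be the cities and the points where two non-parallel segments meet. Join two vertices if they are consecutive along a segment, and give this edge its Euclidean length.

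The graph $G$ is planar and has between $n$ and $n^4$ vertices. The distance in $G$ between two cities equals their Euclidean distance. Theorem 1.1 now applies. ∎

**Remark 6.1.** The optimal tour is unique outside a set of configurations of measure zero. To see this, fix two different tours. The difference of their lengths is a real-analytic function on the connected open set of configurations of $n$ distinct points. It is nonzero when the points form a regular polygon in the order of the first tour. So its zero set has measure zero.

## 7 Lower bounds

### 7.1 Uniqueness is needed

With ties, an optimal tour can hide its important edges among many equivalent ones.

*Proof of Theorem 1.3.* Deciding whether a connected planar graph $H$ with $q\ge3$ vertices is Hamiltonian is NP-complete [GJT76].

Let $\alpha=\frac12+\varepsilon$, and put

$$
\rho=\frac{\alpha^2}{1-\alpha}+\frac{(1-\alpha)^2}{\alpha}\ \ge\ 1,\qquad M=\lceil100\rho^2q\rceil .
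$$

Attach leaves $(v,j)$, $j\in\mathbb Z_M$, to each vertex $v$ of $H$. The leaves are the cities, and all edges have length 1. Every tour has weight at least $2Mq+q$, and a tour of this weight exists exactly when $H$ is Hamiltonian.

Let $P$ consist of all pairs $\{(v,j),(v,j+1)\}$. Let $Q_0$ be the distribution obtained by flipping each bit of the indicator vector of $P$ independently with probability $1-\alpha$. We run the assumed algorithm on a sample from $Q_0$, stopping it at its time bound. We accept if it returns a tour of weight $2Mq+q$. This never happens if $H$ is not Hamiltonian.

Suppose that $v_1,\dots,v_q$ is a Hamiltonian cycle of $H$. For $a\in\mathbb Z_M^q$, obtain $X_a$ from $P$ as follows. For every $i$, with indices modulo $q$, remove $\{(v_i,a_i),(v_i,a_i+1)\}$ and add $\{(v_i,a_i),(v_{i+1},a_{i+1}+1)\}$. Each $X_a$ is an optimal tour.

Let $Q_a$ be the distribution of the $\varepsilon$-accurate heatmap of $X_a$, and let $\bar Q$ be the average of the $Q_a$ over uniform $a$. Under $\bar Q$, we accept with probability at least $2/3$.

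Write $D_a=X_a\,\Delta\,P$ and $L_a=dQ_a/dQ_0$. The bits are independent, so $\mathbb E_{Q_0}[L_aL_{a'}]=\rho^{|D_a\cap D_{a'}|}$. We also have $|D_a\cap D_{a'}|\le2\,|\{i:a_i=a'_i\}|$. Averaging over independent uniform $a$ and $a'$ gives

$$
1+\chi^2(\bar Q\,\|\,Q_0)\ \le\ \Big(1+\frac{\rho^2}{M}\Big)^q\ \le\ e^{1/100}.
$$

The total variation distance between $\bar Q$ and $Q_0$ is thus at most $\frac12\sqrt{\chi^2}<0.06$. So under $Q_0$, we accept with probability more than $\frac12$. ∎

**Remark 7.1.** Uniqueness does not make planar TSP easy by itself. Take a connected planar graph with $q$ vertices and $m$ edges, and make every vertex a city. Give each edge the length $4mq$ plus an independent uniform integer from $\{1,\dots,2m\}$. If the graph is Hamiltonian, the optimal tours are its lightest Hamiltonian cycles. By the isolation lemma [MVV87], there is only one of them with probability at least $\frac12$.

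### 7.2 Dependence on $\varepsilon$ and $k$

*Proof of Theorem 1.4.* For part 1, run the assumed algorithm on independent bits that each equal 1 with probability $\frac12-\varepsilon$, stopping it at its time bound. This distribution differs from the $\varepsilon$-accurate heatmap only on the $n$ edges of $X^*$. For $\varepsilon\le\frac14$, the Kullback–Leibler divergence of the true heatmap from it is

$$
2\varepsilon n\,\ln\frac{1+2\varepsilon}{1-2\varepsilon}=O(\varepsilon^2n).
$$

Let $\beta$ be the probability that this run outputs $X^*$. The data processing inequality gives $\frac23\ln(1/\beta)-\ln2\le O(\varepsilon^2n)$.

So $\exp(O(\varepsilon^2n+1))$ independent runs include a successful one with probability at least $2/3$, and we return the lightest tour found. With $\varepsilon=\Theta(n^{-1/(a+2)})$, the total time is $\exp(n^{a/(a+2)}\operatorname{polylog}N)$.

For part 2, use the all-zero heatmap. With $\theta=\frac12$, it has margin $\frac12$ with $n$ exceptions. ∎

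## 8 Conclusions

For planar and Euclidean instances with a unique optimal tour, any heatmap with a constant margin in the sense of (1) and polylogarithmically many exceptions can be decoded exactly in quasi-polynomial time. The reason is that the optimal tour inside a region is determined by a small amount of boundary information, while the heatmap carries evidence from the whole region.

This is a result about complexity, and the algorithm is not practical as it stands. We do not know whether polynomial time is possible, or whether a similar theorem holds in $\mathbb R^3$. Condition (1) allows some dependence between errors, but not strong correlations. It remains open how well it describes the heatmaps of trained networks.

## References

- [Aro98] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
- [AW13] A. Adamaszek, A. Wiese. Approximation schemes for maximum weight independent set of rectangles. *FOCS*, 2013.
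- [BBKK23] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. *SIAM J. Comput.*, 2023.
- [BDS26] T. Belova, Y. Dementiev, D. Sagunov. Learning augmented exact exponential algorithms. arXiv:2606.18807, 2026.
- [BDSW24] V. Braverman, P. Dharangutte, V. Shah, C. Wang. Learning-augmented maximum independent set. *APPROX*, 2024.
- [BDTWX20] V. Bagaria, J. Ding, D. Tse, Y. Wu, J. Xu. Hidden Hamiltonian cycle recovery via linear programming. *Operations Research*, 2020.
- [BEFPX25] E. Bampis, B. Escoffier, D. Fotakis, P. Patsilinakos, M. Xefteris. Polynomial time learning-augmented algorithms for NP-hard permutation problems. *ICML*, 2025.
- [BM08] M. Braverman, E. Mossel. Noisy sorting without resampling. *SODA*, 2008.
- [CDGLP24] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.
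- [CH12] T. M. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 2012.
- [DFHPRR15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- [EGPV26] M. Eliáš, F. Grandoni, A. Polak, E. Vercesi. TSP with predictions: heatmap to tour with provable guarantees. arXiv:2607.03791, 2026.
- [Fre87] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 1987.
- [GJT76] M. R. Garey, D. S. Johnson, R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.*, 1976.
- [Li26] H. Li. Tight round-trip loss bounds for metric and asymmetric TSP with heatmap predictions. arXiv:2612.13583, 2026.
- [LT79] R. J. Lipton, R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 1979.
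- [Mit99] J. S. B. Mitchell. Guillotine subdivisions approximate polygonal subdivisions. *SIAM J. Comput.*, 1999.
- [MP22] D. Marx, M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ACM Trans. Algorithms*, 2022.
- [MPP18] D. Marx, M. Pilipczuk, M. Pilipczuk. On subexponential parameterized algorithms for Steiner tree and directed subset TSP on planar graphs. *FOCS*, 2018.
- [MR10] N. H. Mustafa, S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.
- [MVV87] K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- [Sub26] A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026.
- [Xia+24] Y. Xia et al. Position: Rethinking post-hoc search-based neural approaches for solving large-scale traveling salesman problems. *ICML*, 2024.
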